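\documentclass[aps,prr,onecolumn,amsmath,amssymb,amsfonts]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\begin{document}

\title{A first-order transition and field-induced replica symmetry breaking\\ in the low-temperature teacher-student binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study rigorously the teacher-student binary perceptron in a transverse field $\Gamma$, with uniform binary inputs, noiseless labels and the number of errors as the energy.
For every pattern ratio $\alpha$ below the perfect-learning threshold $\alpha_c$ and every temperature $T>0$, each limit point of the free energy density is exactly classical up to a positive critical field.
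At sufficiently low temperature, the transverse magnetisation jumps at this field.
For every $\alpha$ slightly below $\alpha_c$, we find an open window of temperatures and fields in which the equilibrium state is a quantum spin glass.
There the transverse magnetisation is positive and, with probability bounded away from zero, the overlap distribution has weight on both sides of a gap.
The classical model at the same $\alpha$ and $T$ shows no such condensation.
Finally, as $\alpha\to0$ and then $T\to0$ at fixed $\Gamma/T$, quantum fluctuations multiply the initial slope of the learning curve by $1+\tanh(\Gamma/T)$.
Neither replicas nor the static approximation are used.
\end{abstract}
\maketitle

\section{Introduction}

The binary perceptron is a standard model for relating the shape of an energy landscape to generalisation.
In teacher-student learning, exponentially many students fit the data until the pattern ratio reaches $\alpha_c\simeq1.249$, where perfect generalisation sets in.
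This was predicted with the replica method \cite{Gyorgyi,Seung} and proved in Ref.~\cite{Barbier}.
Typical solutions of binary perceptrons are isolated \cite{KM,HK}.
For random labels this is now a theorem \cite{PX,ALS,GongLi}, and the classical free energy with Gaussian inputs has also been determined \cite{OpenAI}.
Replica calculations further predict rare dense regions, which surround solutions of large margin and generalise better than typical solutions \cite{Baldassi15,Baldassi21}.

Baldassi and Zecchina argued that a transverse field favours these regions \cite{BZ}.
Arai, Ohzeki and Tanaka \cite{Arai} computed the resulting teacher-student phase diagram under the replica symmetric (RS) ansatz and the static approximation.
They predicted that a weak field has no effect, that a first-order transition leads to a quantum phase, and that this phase can generalise better than the classical one.
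They regarded the RS ansatz as valid in equilibrium.
For the metastable branch they conjectured a frozen glass with correlation $R=1$ between Trotter slices, which would leave no quantum spin glass in the phase diagram.

To our knowledge, none of these statements has been proved or disproved.
Rigorous results exist for other transverse-field models.
The quantum random energy model has a classical phase that ends in a first-order transition \cite{Goldschmidt,MW}, but its energies are independent, so it has no dense regions.
In the Sherrington-Kirkpatrick model, classical replica symmetry breaking (RSB) survives a weak field \cite{LMRW}.
The idea that a field can \emph{create} a glass, by selecting the largest clusters of solutions, comes from the random subcube model \cite{FSZ} and was also studied by the cavity method for graph colouring \cite{BSZ}.

In this study, we prove the existence of the classical phase for all $0<\alpha<\alpha_c$ and $T>0$, and the first-order transition at low temperature.
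Just below $\alpha_c$, we show that the field creates an equilibrium glass with $R<1$ in a window of temperatures and fields.
Thus the RS ansatz can fail in equilibrium, and a quantum spin glass does exist.
We also compute the gain in generalisation to first order in $\alpha$.
The main tool is an inequality that turns transverse magnetisation into a classical entropy cost.
It is well known that two weight vectors at distance $\delta$ disagree on a fraction of order $\sqrt\delta$ of the patterns.
We show that a transverse magnetisation of order $\sqrt\delta$ forces a state to spread over arbitrarily many vectors at such distances, and that $L$ of them cost an additional factor $\sqrt{\ln L}$.

Section \ref{sec:model} defines the model and states the theorems.
Section \ref{sec:bounds} develops bounds on the free energy, which Section \ref{sec:phase} applies to the phase diagram.
Section \ref{sec:gen} treats generalisation, and Section \ref{sec:conc} discusses what remains open.
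Two longer derivations are given in the appendices.

\section{Binary perceptron in a transverse field}\label{sec:model}

Let $N$ be odd and $p=\alpha N+O(1)$.
The teacher $w$ and the inputs $x_1,\dots,x_p$ are independent and uniform on $\{\pm1\}^N$, and the labels are $y_\mu=\sgn(w\cdot x_\mu)$.
A student $\sigma\in\{\pm1\}^N$ has margins, errors and energy
\begin{align}
h_\mu(\sigma)=\frac{y_\mu x_\mu\cdot\sigma}{\sqrt N},\qquad u_\mu(\sigma)=\mathbf 1[h_\mu(\sigma)<0],\qquad E(\sigma)=\sum_{\mu=1}^pu_\mu(\sigma).
\end{align}
We write $d(\sigma,\sigma')$ for the Hamming distance divided by $N$, so that the overlap is $1-2d$.
The binary entropy function is $\ent(\cdot)$, and $\E$ averages over the teacher and the data.
The abbreviation whp means with probability tending to one.

Let $V$ be the number of solutions of $E(\sigma)=0$.
Given the data, $w$ is uniform on these solutions.
By Theorem 1 and Eq.~(3) of Ref.~\cite{Barbier},
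\begin{align}
N^{-1}\ln V\to s=s(\alpha)\quad\text{in probability},\label{eq:s}
\end{align}
with the same limit for standard Gaussian inputs.
A label carries at most one bit, so $s$ is continuous and non-increasing, and $s\ge(1-\alpha)\ln2$.
Its first zero is $\alpha_c$.
Throughout, we assume $0<\alpha<\alpha_c$, and we use $s>0$ to measure the distance to $\alpha_c$.

The quantum model is
\begin{align}
H=E(\hat\sigma^z)-\Gamma A,\qquad A=\sum_{i=1}^N\hat\sigma_i^x,\qquad Z=\Tr e^{-\beta E+gA},\qquad g=\beta\Gamma,\quad\beta=1/T.
\end{align}
Note that $A$ is the adjacency matrix of the hypercube.
The Gibbs state is $\rho=e^{-\beta H}/Z$, with expectation $\langle\cdot\rangle$.
Measuring the weights produces a student with law $\nu(\sigma)=\rho_{\sigma\sigma}$.
At $\Gamma=0$ this law is denoted by $\nu_0$.

Expanding $Z$ in powers of $g$ gives the continuous-time form of the Suzuki-Trotter representation,
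\begin{align}
Z=\int d\omega\prod_{\mu=1}^pe^{-\beta\bar u_\mu(\omega)},\qquad\bar u_\mu(\omega)=\int_0^1u_\mu(\omega(t))\,dt.\label{eq:path}
\end{align}
Here $\omega$ is a closed path of single spin flips, each flip has weight $g\,dt$, and $\int d\omega=(2\cosh g)^N$.
We also use $\langle\cdot\rangle$ for the normalised path measure, under which each $\omega(t)$ has law $\nu$.
The correlation between Trotter slices is $R=N^{-1}\int_0^1\langle\omega(0)\cdot\omega(t)\rangle dt$.

Up to an error $O(1/N)$, the functions $N^{-1}\E\ln Z$ are locally Lipschitz in $(\alpha,\beta,g)$, uniformly in $N$.
Every subsequence therefore has a convergent further subsequence.
Let $\phi$ be any such limit; statements involving $\phi$ refer to the corresponding subsequence.
This function is convex in $(\beta,g)$ and even in $g$.
We write $\phi(g)$ when $\alpha$ and $\beta$ are fixed.
The transverse magnetisation $m_x$ denotes either one-sided derivative of $\phi(g)$.

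\begin{theorem}[Classical phase and first-order transition]\label{th:cl}
For each $0<\alpha<\alpha_c$ there are finite $G(\alpha)$ and $\beta_0(\alpha)$ with the following property.
For every $\beta>0$ and every limit $\phi$ there is $g_c\in(0,G(\alpha)]$ such that:
\begin{enumerate}
\item[(i)] if $0\le g<g_c$, then $\phi(g)=\phi(0)$, and the relative entropy $D(\nu\|\nu_0)$ is $o(N)$ whp;
\item[(ii)] if $g>g_c$, then $\phi(g)>\phi(0)$, and $D(\nu\|\nu_0)/N$ is bounded away from zero whp;
\item[(iii)] if $\beta\ge\beta_0(\alpha)$, then $m_x$ jumps from zero to a positive value at $g_c$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Transverse magnetisation near $\alpha_c$]\label{th:mx}
There are absolute constants $c,C,s_0>0$ such that, for every limit $\phi$,
\begin{align}
\frac{c\,s}{\sqrt{\ln(1/\Gamma)}}\le m_x\le\frac{C\,s}{\sqrt{\ln(1/\Gamma)}}
\end{align}
whenever $0<s\le s_0$, $s\le\Gamma<1/\ln(1/s)$ and $g\ge C\sqrt{\ln(1/\Gamma)}$.
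\end{theorem}

\begin{theorem}[Quantum spin glass]\label{th:sg}
There are absolute constants $a,s_0,\delta_0,C>0$ with the following property.
Suppose that $0<s\le s_0$ and
\begin{align}
s^{a}\le\Gamma\le\frac{a}{\ln(1/s)},\qquad s^{-3/2}\le\beta\le a\,s^{-2}.\label{eq:window}
\end{align}
Put $\varepsilon=Cs^2<\delta_0/4$ and $Y=\nu^{\otimes2}\{d(\sigma,\sigma')\le\varepsilon\}$. Then, as $N\to\infty$:
\begin{enumerate}
\item[(i)] $\langle A\rangle/N$ and $1-R$ are bounded away from zero whp;
\item[(ii)] $\nu^{\otimes2}\{\varepsilon<d(\sigma,\sigma')\le\delta_0\}\to0$ in probability;
\item[(iii)] $\liminf_N\Prob(\gamma\le Y\le1-\gamma)\ge\gamma$ for some $\gamma=\gamma(\alpha,\beta)>0$.
\end{enumerate}
At the same $\alpha$ and $\beta$, but with $\Gamma=0$, $Y$ is exponentially small whp.
\end{theorem}

The window \eqref{eq:window} has non-empty interior for all small $s$.
By (ii) and (iii), the overlap of two measured students fails to concentrate even when the data are held fixed.
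This is the sense in which replica symmetry is broken.

Let $\epsilon_g$ be the probability that a student drawn from $\nu$ misclassifies a fresh input, averaged over the data.

\begin{theorem}[Generalisation at small $\alpha$]\label{th:gen}
For fixed $\beta>0$ and $g\ge0$ there is a number $\mathcal G(\beta,g)$, given in Eq.~\eqref{eq:gain}, such that
\begin{align}
\limsup_{N\to\infty}\Big|\epsilon_g-\frac12+\frac{2}{\pi^2}\,\mathcal G(\beta,g)\,\alpha\Big|=o(\alpha)\qquad(\alpha\to0).
\end{align}
It satisfies $\mathcal G(\beta,0)=\tanh(\beta/2)$ and $\lim_{\beta\to\infty}\mathcal G(\beta,g)=1+\tanh g$.
\end{theorem}

\section{Bounds on the free energy}\label{sec:bounds}

The constants $c,C>0$ may change from line to line.
They depend only on a positive lower bound for $\alpha$, and so are absolute when $s$ is small.
All other parameters are fixed as $N\to\infty$.

\subsection{Preliminary estimates}

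We use three elementary facts.

\emph{Concentration.}
Changing one pattern changes $\ln Z$ by at most $\beta$.
By McDiarmid's inequality, deviations of order $N$ from $\E\ln Z$ have exponentially small probability.
The same holds for the classical partition functions at finite temperature below.
By convexity, $\langle A\rangle/N\to m_x$ in probability wherever $\phi(g)$ is differentiable.

\emph{Gaussian replacement.}
For fixed $k$, the vector $(x\cdot\sigma^j/\sqrt N)_{j\le k}$ is asymptotically Gaussian, uniformly in $\sigma^1,\dots,\sigma^k$.
Its coordinates have unit variance.
Hence events defined by fixed thresholds have their Gaussian probabilities up to a uniform $o(1)$, even for degenerate covariances.
Now let $\langle e^{-\beta\bar u}\rangle$ be the weight of one new pattern, averaged over a measure independent of that pattern.
By polynomial approximation, the expectation of a continuous function of such averages changes by a uniform $o(1)$ when the input is made Gaussian.
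Replacing the patterns one at a time shows that Gaussian inputs give the same $\phi$.

\emph{Single flips.}
A flip can change $u_\mu(\sigma)$ only if $|x_\mu\cdot\sigma|=1$.
Some $\sigma$ has $k$ such patterns with probability at most $2^{N+p}(2/\sqrt N)^k$.
Thus whp
\begin{align}
\text{every single flip changes $E$ by at most }CN/\ln N.\label{eq:flip}
\end{align}

\begin{lemma}\label{lem:gauss}
Let $L\ge2$ and $0<\delta\le1/4$.
Let $z_1,\dots,z_L$ be jointly Gaussian standard variables with pairwise correlations at most $1-2\delta$.
If $\delta\ln L\le1$, their signs are not all equal with probability at least $c_0\sqrt{\delta\ln L}$, where $c_0>0$ is absolute.
Moreover, for all $k\ge0$ and without this condition on $L$,
\begin{align}
\Prob(\max_jz_j<k)\le Ce^{k^2/2}L^{-\delta/2}.\label{eq:max}
\end{align}
\end{lemma}

\begin{proof}
The first probability equals $1-2\Prob(\max_jz_j<0)$.
By Slepian's inequality, both claims reduce to $z_j=\sqrt{1-2\delta}\,z+\sqrt{2\delta}\,z_j'$ with independent standard $z,z_j'$.
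With probability at least $c$, we have both $\max z_j'\ge c\sqrt{\ln L}$ and $\min z_j'\le-c\sqrt{\ln L}$.
The signs then differ if $|z|<c\sqrt{2\delta\ln L}$, which gives the first claim.
For the second, $\max z_j'\ge\sqrt{\ln L}$ except with probability $C/L$.
With $B=\sqrt{2\delta\ln L}$, the remaining probability is at most $e^{-(B-k)_+^2/2}\le e^{k^2/2-B^2/4}$.
\end{proof}

For a set $\tau$ of $L$ students, let $\bar u_\mu(\tau)$ and $\bar E(\tau)$ be the averages of $u_\mu$ and $E$ over $\tau$.
Suppose that the pairwise distances are at least $\delta$, with $\delta\le1/4$ and $\delta\ln L\le1$.
For $b>0$,
\[
e^{-b\bar u}+e^{-b(1-\bar u)}=1+e^{-b}-(1-e^{-b\bar u})(1-e^{-b(1-\bar u)}).
\]
When the students disagree, $1/L\le\bar u\le1-1/L$.
Lemma \ref{lem:gauss} therefore yields
\begin{align}
\E\big[e^{-b\bar u}+e^{-b(1-\bar u)}\big]\le1+e^{-b}-K\sqrt\delta+o(1),\qquad K=K(L,b)=c_0(1-e^{-b/L})^2\sqrt{\ln L}.\label{eq:K}
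\end{align}

Put $r=\lceil\delta N\rceil$.
We call $\tau$ a \emph{chain} if its $L$ members can be ordered so that each one after the first is exactly $r$ flips from the set of its predecessors.
The members of a chain are at pairwise distances at least $\delta$, and they all agree outside a set of at most $Lr$ coordinates.
By symmetry, every student belongs to the same number $\mathcal N$ of chains, and $\ln\mathcal N\le NL\,\ent(\delta)+o(N)$.
Define
\begin{align}
Z_b=\sum_\sigma e^{-bE(\sigma)},\qquad Z_b^{\rm ch}=\sum_{\text{chains }\tau}e^{-b\bar E(\tau)}.
\end{align}

Given the inputs, a label vector $y$ has probability $2^{-N}V$.
Every non-negative function $F$ of the data therefore obeys
\begin{align}
\E[F/V]\le2^{-N}\sum_{y\in\{\pm1\}^p}\E_x F(x,y).\label{eq:nish}
\end{align}
Combining this with Markov's inequality and Eqs.~\eqref{eq:s} and \eqref{eq:K}, we obtain whp
\begin{align}
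N^{-1}\ln Z_b&\le s+\alpha e^{-b}+o(1),\label{eq:ann1}\\
N^{-1}\ln Z_b^{\rm ch}&\le s+\alpha e^{-b}+L\,\ent(\delta)-\alpha K\sqrt\delta+o(1).\label{eq:ann2}
\end{align}

Fix $\delta_0\le1/4$ so small that $\ent(d)\le\alpha\sqrt d\min\{1/20,K(2,2)/2\}$ for all $d\le\delta_0$.
We apply the preceding argument with $L=2$ and take a union bound over the possible distances.
For $b\ge2$, whp all pairs with $d(\sigma,\sigma')\le\delta_0$ satisfy
\begin{align}
c\sqrt{d(\sigma,\sigma')}\le s+\alpha e^{-b}+\frac{b}{2N}\big(E(\sigma)+E(\sigma')\big)+o(1).\label{eq:pair}
\end{align}
A student at distance $d$ from $w$ errs with probability $\pi^{-1}\arccos(1-2d)+o(1)$.
Hence $\E e^{-E(\sigma)}\le e^{-0.4\alpha N\sqrt d+o(N)}$, and a union bound gives whp
\begin{align}
E(\sigma)\ge\tfrac13\alpha N\sqrt{d(\sigma,w)}-o(N)\quad\text{whenever }d(\sigma,w)\le\delta_0.\label{eq:teacher}
\end{align}
Equations \eqref{eq:nish} and \eqref{eq:teacher} also hold for Gaussian inputs.

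\subsection{Entropy cost of transverse magnetisation}

The next lemma is a variant of the Faber-Krahn inequality on the hypercube \cite{FT}.
Its leading term does not depend on $L$.

\begin{lemma}\label{lem:FK}
If a set of students contains no chain, the restriction of $A$ to it has norm at most $2\sqrt\delta N+O(1)$.
\end{lemma}

\begin{proof}
In one connected component of the set, choose points successively, each exactly $r$ flips from the set of those already chosen.
This stops before $L$ points are found.
By connectivity, every point of the component is then fewer than $r$ flips from a chosen point.
Let $D_j$ be the number of flips to the $j$th chosen point.
Put $t=\sqrt\delta$ and $f=\sum_jt^{D_j}$.
Since $kt^k\le1$ for integers $k\ge0$, we have $\sum_jD_jt^{D_j}\le(\min_jD_j+L)f$.
On the component it follows that
\[
Af\le tNf+t^{-1}\sum_jD_jt^{D_j}\le\big(tN+(r+L)/t\big)f.
\]
The Schur test gives the claim.
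\end{proof}

We denote Shannon and von Neumann entropies by $S$.

\begin{lemma}\label{lem:chain}
Suppose that $\langle A\rangle\ge10\sqrt\delta N$ and that $N$ is large.
With $\vartheta=\langle A\rangle^2/(7\langle A^2\rangle)$, all $b,\lambda\ge0$ satisfy
\begin{align}
S(\nu)-b\langle E\rangle+\vartheta\lambda N\le\ln\big(Z_b+e^{\lambda N}Z_b^{\rm ch}\big)+\ln L.\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
Start from $\nu$.
While the support contains a chain, subtract the largest possible multiple of the uniform measure on that chain.
The support shrinks at each step, so the process ends.
Let $P$ project onto the final support and let $Q=1-P$.
Both $\rho$ and $QAQ$ have non-negative entries, so
\[
\langle A\rangle-\langle PAP\rangle=\langle QA+AQ-QAQ\rangle\le2\langle Q\rangle^{1/2}\langle A^2\rangle^{1/2}.
\]
By Lemma \ref{lem:FK}, the left side is at least $\frac45\langle A\rangle-O(1)$.
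Thus $\langle Q\rangle\ge\vartheta$, and at least this much mass has been subtracted.

We can now sample $\nu$ by first drawing a singleton or a chain from some law $\pi$, and then drawing a uniform member.
Under $\pi$, chains have probability at least $\vartheta$ and $\bar E$ has mean $\langle E\rangle$.
Also $S(\nu)\le S(\pi)+\ln L$.
Equation \eqref{eq:chain} follows from the Gibbs variational principle for $\pi$.
\end{proof}

This lemma is linked to the free energy by $S(\rho)\le S(\nu)$, which gives
\begin{align}
0\le\ln Z_\beta\le\ln Z\le S(\nu)-\beta\langle E\rangle+g\langle A\rangle.\label{eq:var}
\end{align}

Fix $\alpha$ and $\beta$.
We call $g$ \emph{regular} if $\phi$ is differentiable at $g$ and $\E[\langle A^2\rangle-\langle A\rangle^2]=o(N^2)$ along some further subsequence.
At a regular $g$ with $m_x>0$, Lemma \ref{lem:chain} applies whp along that subsequence with
\begin{align}
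\sqrt\delta=m_x/11,\qquad\vartheta\ge1/8.\label{eq:reg}
\end{align}

Almost every $g$ is regular.
To see this, let $e_j$ be the eigenvalues of $\beta H$, let $\pi_j=e^{-e_j}/Z$ and put $B=A-\langle A\rangle$. Then
\[
\langle B^2\rangle=\sum_{j,k}|B_{jk}|^2\frac{\pi_j+\pi_k}2,\qquad\partial_g\langle A\rangle=\sum_{j,k}|B_{jk}|^2\frac{\pi_j-\pi_k}{e_k-e_j}.
\]
Splitting the first sum at $|e_j-e_k|=\Omega$ gives
\[
\langle B^2\rangle\le(1+\Omega)\,\partial_g\langle A\rangle+\beta^2\|[E,A]\|^2/\Omega^2.
\]
By Eq.~\eqref{eq:flip}, $\|[E,A]\|\le CN^2/\ln N$ whp.
For $\Omega=N/\sqrt{\ln N}$, the integral of $\E\langle B^2\rangle$ over any bounded range of $g$ is therefore $o(N^2)$.
Fatou's lemma completes the argument.

\subsection{Quenched upper bound and variational lower bounds}

Equation \eqref{eq:ann2} is not useful when $\sqrt\delta\ll e^{-b}$.
The following bound covers arbitrarily small $\delta$.
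It is derived in Appendix \ref{app:A}.

\begin{lemma}\label{lem:quenched}
For $0<\alpha<\alpha_c$, $\beta>0$ and $L\ge2$, there is $\delta_1>0$ such that, for each $0<\delta\le\delta_1$, whp
\begin{align}
\ln Z_\beta^{\rm ch}\le\ln Z_\beta-\tfrac14\alpha K(L,\beta)\sqrt\delta\,N.
\end{align}
\end{lemma}

The lower bounds come from trial states built around a solution with positive margin.
They are derived in Appendix \ref{app:B}.

\begin{lemma}\label{lem:lower}
Let $0<\alpha<\alpha_c$ and $\beta>0$.
(a) If $\Gamma\le c$, then $\phi\ge cgs/\sqrt{\ln(1/\Gamma)}$.
(b) There is $G=G(\alpha)$, independent of $\beta$, with $\phi(G)>\ln2$.
\end{lemma}

\section{Phase diagram}\label{sec:phase}

\subsection{Classical phase: proof of Theorem \ref{th:cl}}

Let $g_c=\sup\{g:\phi(g)=\phi(0)\}$.
Since $\phi(0)\le\ln2$, Lemma \ref{lem:lower}(b) gives $g_c\le G$.

Fix $L$, and let $g$ be regular with $0<m_x\le m_1:=11\sqrt{\delta_1}$.
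Use Eqs.~\eqref{eq:chain} and \eqref{eq:reg} with $b=\beta$ and $\lambda=\alpha K\sqrt\delta/4$.
By Lemma \ref{lem:quenched}, the right side of Eq.~\eqref{eq:chain} is $\ln Z_\beta+O(1)$.
Equation \eqref{eq:var} then gives
\[
\phi(g)-gm_x+\frac{\alpha Km_x}{352}\le\phi(0)\le\phi(g).
\]
Therefore
\begin{align}
m_x=0\ \text{ or }\ m_x>m_1\qquad\text{for almost every }g<g_*:=\alpha K(L,\beta)/352.\label{eq:gap}
\end{align}

The Golden-Thompson inequality gives $\phi(g)\le\phi(0)+\ln\cosh g$, so $m_x\le2g$ by convexity.
With $L=2$, Eq.~\eqref{eq:gap} forces $m_x=0$ for all small $g$.
Hence $g_c>0$.
For large $\beta$, take $L=\lfloor\beta\rfloor$ instead.
Then $g_*\ge c\sqrt{\ln\beta}>G\ge g_c$, so the right derivative at $g_c$ is at least $m_1$.
This proves (iii).

It remains to consider $D(\nu\|\nu_0)=\ln Z_\beta-S(\nu)+\beta\langle E\rangle$.
By Eq.~\eqref{eq:var} it is at most $g\langle A\rangle$, which is $o(N)$ for $g<g_c$.
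For $g>g_c$, convexity shows that whp $\langle A\rangle/N$ is bounded below by a positive constant.
So is $\vartheta$, because $\langle A^2\rangle\le N^2$.
Lemmas \ref{lem:chain} and \ref{lem:quenched}, with $L=2$ and $\delta$ small, give $D(\nu\|\nu_0)\ge\vartheta\alpha K\sqrt\delta N/4-O(1)$.
\hfill$\square$

\subsection{Transverse magnetisation: proof of Theorem \ref{th:mx}}

Write $\Lambda=\sqrt{\ln(1/\Gamma)}$.
We prove the upper bound under the weaker assumption $g\ge1$.
Since $m_x$ is monotone in $g$, we may assume that $g$ is regular and $m_x>0$.
For $0\le b\le\beta$, Eq.~\eqref{eq:var} implies
\begin{align}
S(\nu)-b\langle E\rangle\ge(1-b/\beta)S(\nu)-b\Gamma\langle A\rangle.\label{eq:star}
\end{align}

First take $b=\Gamma^{-1/2}\le\beta/2$.
The left side is at most $\ln Z_b$, so Eq.~\eqref{eq:ann1} gives $S(\nu)\le C\sqrt\Gamma N$.
By the entropic uncertainty relation \cite{MU}, the entropies of measurements in the $z$ and $x$ bases sum to at least $N\ln2$.
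The second is at most $N\ent\big((1-\langle A\rangle/N)/2\big)$, so $S(\nu)\ge\langle A\rangle^2/2N$.
We obtain the rough bound $m_x\le C\Gamma^{1/4}$.

Next take $b=1/\Gamma\le\beta$, $L=\lceil\Gamma^{-1/8}\rceil$ and $\sqrt\delta=m_x/11$.
For small $\Gamma$, the rough bound gives $\delta\ln L\le1$ and $L\,\ent(\delta)\le m_x$.
Hence
\[
\lambda:=\alpha K\sqrt\delta-L\,\ent(\delta)\ge c\Lambda m_x.
\]
We insert Eqs.~\eqref{eq:ann1}, \eqref{eq:ann2} and \eqref{eq:star} into Eq.~\eqref{eq:chain} and find
\[
-m_x+\lambda/8\le s+\alpha e^{-1/\Gamma}\le Cs.
\]
Since $\Lambda$ is large, $m_x\le Cs/\Lambda$.

For the lower bound, convexity gives $gm_x\ge\phi(g)-\phi(0)$.
By Lemma \ref{lem:lower}(a) and Eq.~\eqref{eq:ann1}, this is at least $cgs/\Lambda-Cs$.
The claim follows when $g\ge C\Lambda$.
\hfill$\square$

\medskip
The proof also shows that, for small $s$, $g\ge1$ and $s\le\Gamma<1/\ln(1/s)$,
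\begin{align}
cgs/\Lambda\le\phi\le\ln2+Cgs/\Lambda.\label{eq:two}
\end{align}

\subsection{Quantum spin glass: proof of Theorem \ref{th:sg}}

We first choose $a<1/4$ small, and then $s_0$ small.
The constants below do not depend on the limit $\phi$.
It is therefore enough to work along a convergent subsequence.

\emph{Step 1: quantum fluctuations.}
Theorem \ref{th:mx} and convexity show that $m=\langle A\rangle/N$ is bounded away from zero whp.
Let $\Delta$ take the value $e_k-e_j$ with probability $N^{-1}\sum_i\pi_j|(\hat\sigma_i^z)_{jk}|^2$.
From $[\beta H,\hat\sigma_i^z]=2ig\hat\sigma_i^y$, its first two moments are $2gm$ and $4g^2$.
By the Cauchy-Schwarz inequality, $|\Delta|\ge gm$ with probability at least $m^2/4$.
Since $R$ is the mean of $\tanh(\Delta/2)/(\Delta/2)$, this proves (i).

\emph{Step 2: localisation.}
By Eq.~\eqref{eq:two}, $\phi\ge3\beta e_0$ with $e_0=c\Gamma s/\Lambda$.
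In the window \eqref{eq:window}, $\beta e_0>1$.
The eigenvalues of $H/N$ above $-2e_0$ therefore have total Gibbs weight at most $2^Ne^{2\beta e_0N}/Z=o(1)$.

Let $F$ be a uniformly bounded function on the hypercube that changes by $o(1)$ under a flip.
Suppose that $H\ge-o(N)$ on vectors supported in $\{F\in I\}$, where $I$ is an open interval.
We claim that $\nu(F\in I')\to0$ for each closed interval $I'\subset I$.
Choose a continuous $\chi$ that equals one on $I'$ and is supported in $I$.
Choose a continuous $f$ that equals one on $(-\infty,-2e_0]$ and vanishes on $[-e_0,\infty)$.
Since $\|[F,H/N]\|\to0$, polynomial approximation shows that $\chi=\chi(F)$ commutes with $H/N$ and with $f=f(H/N)$ up to $o(1)$ in norm.
Consequently
\[
(e_0-o(1))f\chi^2f\le f\chi(H/N+e_0)\chi f=\chi f(H/N+e_0)f\chi+o(1)\le o(1).
\]
Thus $\|\chi f\|\to0$, and the claim follows from the bound on the Gibbs weight.

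We apply the claim twice.
First let $F=E/N$, which is allowed by Eq.~\eqref{eq:flip}.
By Eq.~\eqref{eq:two} at field $2\Gamma$, whp $E-2\Gamma A\ge-C\Gamma sN$.
Since $2H=E+(E-2\Gamma A)$, we obtain
\begin{align}
\nu(\mathcal L)\to1,\qquad\mathcal L=\{\sigma:E(\sigma)\le C\Gamma sN\}.\label{eq:low}
\end{align}
Second let $F=d(\cdot,w)$ and $k=NF$.
The Schur test with the function $\binom Nk^{-1/2}$ gives the operator inequality $A\le2\sqrt{N(k+1)}$.
With Eq.~\eqref{eq:teacher}, this shows that $H\ge-o(N)$ on $\{F<\delta_0\}$ for small $\Gamma$.
Hence
\begin{align}
\nu\{d(\sigma,w)\le\delta_0/2\}\to0.\label{eq:far}
\end{align}
Both limits hold in probability.

\emph{Step 3: clusters.}
By Eq.~\eqref{eq:pair} with $b=1/\Gamma$, two points of $\mathcal L$ within distance $\delta_0$ are within distance $\varepsilon=Cs^2$.
This proves (ii).
It also splits $\mathcal L$ into clusters of diameter at most $\varepsilon$, at mutual distances greater than $\delta_0$.
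Up to $o(1)$, $Y$ is the sum of the squared weights of the clusters.

Let $k$ now count the flips of a path in a time interval of length $\ell$.
H\"older's inequality for traces gives $\langle e^k\rangle\le(Z(eg)/Z(g))^\ell\le e^{2g\ell N}$.
For $\ell\le\delta_0/4g$, the event $k>\delta_0N$ is thus exponentially unlikely.
Applying Eq.~\eqref{eq:low} at a bounded number of intermediate times, we find, uniformly in $t$,
\begin{align}
\E\big\langle\mathbf 1[d(\omega(0),\omega(t))>\varepsilon]\big\rangle\to0.\label{eq:stay}
\end{align}
For a new pattern and $d(\sigma,\sigma')\le\varepsilon$, Hoeffding's inequality gives
\begin{align}
\Prob\big(|h(\sigma)-h(\sigma')|\ge1\big)\le2e^{-1/8\varepsilon}\le2e^{-c\beta/a}.\label{eq:hoef}
\end{align}

\emph{Step 4: a new pattern is expensive.}
Keep $g$ fixed and put $\beta'=gs^{-1/4}>\beta$, which corresponds to the field $s^{1/4}$.
For small $a$, Eq.~\eqref{eq:two} gives
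\[
\phi(\beta,g)-\phi(\beta',g)\ge\frac{gs}{\sqrt{\ln(1/s)}}\Big(\frac c{\sqrt a}-2C\Big)-\ln2\ge\frac{gs}{\sqrt{\ln(1/s)}}.
\]
By convexity in $\beta$, it follows that $\liminf\E\langle E\rangle/N\ge s^{5/4}/\sqrt{\ln(1/s)}$.
The same bound holds with $p+1$ patterns.
Let $W=e^{-\beta\bar u(\omega)}$ be the weight of the extra pattern, and let $\langle\cdot\rangle_+$ include it.
Jensen's inequality and exchangeability of the patterns give, for large $N$,
\begin{align}
\E[-\ln\langle W\rangle]=\E\ln\langle e^{\beta\bar u}\rangle_+\ge\beta\,\E\langle\bar u\rangle_+\ge s^{-1/5}.\label{eq:cost}
\end{align}

\emph{Step 5: $Y$ does not vanish.}
We show that a new pattern would be cheap if the state were spread over many clusters.
Draw $L=\lceil\beta^{4/\delta_0}\rceil$ independent paths from the measure without the extra pattern.
Their starting points are pairwise more than $\delta_0$ apart, except with probability $L^2\E Y+o(1)$.
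The law of $yx$ is at most twice the uniform law.
By Eq.~\eqref{eq:max}, some starting point then has margin at least one, except with probability $C\beta^{-2}+o(1)$.
By Eqs.~\eqref{eq:stay} and \eqref{eq:hoef} and Markov's inequality, a given path has both $h(\omega(0))\ge1$ and $\bar u>1/\beta$ with probability at most $2\beta e^{-c\beta/a}+o(1)$.
Altogether, all $L$ paths have $W<1/e$ with probability at most $L^2\E Y+1/\beta+o(1)$.

If $\langle W\rangle\le1/(2eL)$, that event has conditional probability at least $1/2$.
Since $-\ln\langle W\rangle\le\beta$ always,
\[
\E[-\ln\langle W\rangle]\le\ln(2eL)+2\beta L^2\,\E Y+2+o(1).
\]
Here $\ln L\le C\ln(1/s)$, so Eq.~\eqref{eq:cost} forces $\liminf\E Y\ge1/(\beta L^2)$.
With $\gamma_0=1/(3\beta L^2)$, we conclude that
\begin{align}
\liminf_N\Prob(Y\ge\gamma_0)\ge2\gamma_0.\label{eq:Ylow}
\end{align}

\emph{Step 6: a single cluster does not dominate.}
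Fix a large integer $n$ and consider the event $\mathcal E=\{Y\ge1-e^{-2\beta n}\}$.
On $\mathcal E$, apart from an event of probability $o(1)$, one cluster has weight at least $1-2e^{-2\beta n}$.
By Eq.~\eqref{eq:far}, it contains a point $\sigma^0$ with $d(\sigma^0,w)>\delta_0/2$.

Add $n$ patterns.
By Gaussian replacement, each has $h(\sigma^0)\le-1$ with probability at least an absolute constant $c_1>0$.
At least $c_1n/2$ of them do so, except with probability $e^{-cn}$.
Let $\sigma$ belong to the dominant cluster.
By Eq.~\eqref{eq:hoef}, the probability that $|h(\sigma)-h(\sigma^0)|\ge1$ for at least $c_1n/4$ new patterns is at most
\[
2^n\big(2e^{-c\beta/a}\big)^{c_1n/4}\le e^{-2\beta n},
\]
provided that $a$ is small.
By Eq.~\eqref{eq:path}, the new measurement law satisfies $\nu_+\le e^{\beta n}\nu$.
Hence
\[
\E\,\nu_+\{\text{at least $c_1n/4$ errors on the new patterns}\}\ge\big(1-e^{-cn}-3e^{-\beta n}\big)\Prob(\mathcal E)-o(1).
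\]
On the other hand, Eq.~\eqref{eq:low} holds for $\nu_+$, and the $p+n$ error indicators are exchangeable.
The left side is therefore at most $2^n(C\Gamma s)^{c_1n/4}+o(1)\le e^{-n}+o(1)$.
Thus $\limsup\Prob(\mathcal E)\le2e^{-n}$.
Choosing $n$ with $2e^{-n}\le\gamma_0$ and using Eq.~\eqref{eq:Ylow} proves (iii).

Finally, at $\Gamma=0$ we have $\nu_0(\sigma)\le1/V$.
Hence whp $Y\le e^{N(\ent(\varepsilon)-s+o(1))}$, and $\ent(\varepsilon)<s/2$ for small $s$.
\hfill$\square$

\section{Generalisation performance}\label{sec:gen}

We now prove Theorem \ref{th:gen}.
In this section, limits are taken as $N\to\infty$ and then $\alpha\to0$.

Without data, the spins follow independent paths with mean zero and covariance
\[
C(t,t')=\frac{\cosh\big(g(1-2|t-t'|)\big)}{\cosh g}.
\]
Let $X$ be the centred Gaussian process with this covariance, and let $\mathsf E$ denote its expectation.
With $U=\int_0^1\mathbf 1[X(t)<0]\,dt$, define
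\begin{align}
\mathcal G(\beta,g)=\sqrt{\frac\pi2}\,\frac{\mathsf E[X(0)e^{-\beta U}]}{\mathsf E[e^{-\beta U}]}.\label{eq:gain}
\end{align}

The path measure has density at most $e^{\beta p}$ relative to the measure without data.
Fix two times $t,t'$.
By Hoeffding's inequality, with probability $1-o(1)$ the self-overlap of a path is $C(t,t')+O(\sqrt{\beta\alpha})$.
Likewise, its overlaps with $w$ and with an independent path are $O(\sqrt{\beta\alpha})$.
For a new pattern, the margins along two independent paths thus converge in finite-dimensional distributions to independent copies of $X$.
The margins have bounded moments, and $W=e^{-\beta\bar u}$ is a uniform limit of polynomials in $\bar u$.
Computing first and second moments, we find
\[
\langle W\rangle\to\mathsf Ee^{-\beta U},\qquad\langle h(\omega(0))W\rangle\to\mathsf E[X(0)e^{-\beta U}]\qquad\text{in }L^2.
\]
Their ratio is the mean margin after the pattern is added.
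For the Hebb vector $J=\sum_\mu y_\mu x_\mu/\sqrt N$, exchangeability gives
\begin{align}
p^{-1}\E\,J\cdot\langle\sigma\rangle\to\sqrt{2/\pi}\,\mathcal G.\label{eq:hebb}
\end{align}

Let $\bar w$ be the conditional mean of $w$ given the data.
For almost every $\alpha$, Ref.~\cite{Barbier} [Eqs.~(3)--(8)] shows that $\E|\bar w|^2/N\to q^*$ as $N\to\infty$.
Here $q^*$ is the optimiser in $\sup_q\inf_r[\psi(r)+\alpha\Psi(q)-rq/2]$, where
\begin{align*}
\psi(r)&=\mathsf E\ln\cosh(r+\sqrt r z)-r/2=r^2/4+O(r^3),\\
\Psi(q)&=-\mathsf E\,\ent\Big(\Phi\big(z\sqrt{q/(1-q)}\big)\Big)=-\ln2+q/\pi+O(q^2).
\end{align*}
In these formulas $z$ is standard normal with distribution function $\Phi$.
The labels carry at most $p$ bits, so Pinsker's inequality gives $q^*\le2\alpha\ln2$.
The stationarity equations $q^*=2\psi'(r)$ and $r=2\alpha\Psi'(q^*)$ then give $q^*=2\alpha/\pi+o(\alpha)$.
Since $\E|\bar w|^2$ increases with $p$, this estimate extends to all $\alpha$.

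Direct calculation gives
\begin{align}
\E\,J\cdot\bar w=\E\,J\cdot w=p\sqrt{2/\pi}+o(N),\qquad\E|J|^2\le p+p^2/N.\label{eq:J}
\end{align}
It follows that $\E|\bar w-\sqrt{2/\pi}\,J|^2=o(\alpha)N$.
Pinsker's inequality also gives $|\langle\sigma\rangle|^2\le2\beta p$.
By Eq.~\eqref{eq:hebb} and the Cauchy-Schwarz inequality,
\[
N^{-1}\E\,w\cdot\langle\sigma\rangle=N^{-1}\E\,\bar w\cdot\langle\sigma\rangle=\frac2\pi\,\mathcal G\,\alpha+o(\alpha).
\]
A student with teacher overlap $m$ has error $\pi^{-1}\arccos m=\frac12-m/\pi+O(|m|^3)$, up to a term that vanishes as $N\to\infty$.
The cubic term contributes $O((\beta\alpha)^{3/2})$, which proves the expansion of $\epsilon_g$.

For $g=0$, the process $X$ is constant in time and $\mathcal G=\tanh(\beta/2)$.
For $g>0$, it is the periodic path of a harmonic oscillator with frequency $2g$ and ground-state variance $v=\tanh g$.
Its kernel over one period is
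\[
\mathcal K(x,x')\propto\exp\Big(-\frac{(x^2+x'^2)\cosh2g-2xx'}{4v\sinh2g}\Big).
\]
As $\beta\to\infty$, the weight $e^{-\beta U}$ restricts the path to the positive half-line.
By the reflection principle, $X(0)$ then has a density on $x>0$ proportional to
\[
\mathcal K(x,x)-\mathcal K(x,-x)\propto e^{-x^2/2}-e^{-x^2/2v^2}.
\]
The mean of this density is $\sqrt{2/\pi}\,(1-v^2)/(1-v)$.
Hence $\mathcal G\to1+\tanh g$.
\hfill$\square$

\section{Conclusion}\label{sec:conc}

We have proved that, for all $0<\alpha<\alpha_c$ and $T>0$, a sufficiently weak transverse field leaves the free energy density unchanged.
At low temperature this classical phase ends in a first-order transition.
Both facts agree with the predictions of Ref.~\cite{Arai}.
The predicted improvement in generalisation also holds to first order in $\alpha$.
At low temperature and large $\beta\Gamma$, in the order of limits of Theorem \ref{th:gen}, the slope of the learning curve approaches twice the best thermal value.

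The RS phase diagram nevertheless misses an equilibrium phase.
Just below $\alpha_c$, in the window \eqref{eq:window}, the field condenses the state onto small, well-separated clusters, while quantum fluctuations persist inside them.
The logarithm in Theorem \ref{th:mx} is what drives the proof.
It forces a training error much larger than $T$, which a state spread over many clusters could not sustain.

Several questions remain open.
We have not shown that the limit $\phi$ is unique.
The window \eqref{eq:window} is only a sufficient condition and does not reach $T=0$, and we have not determined the number of RSB steps.
Our results concern equilibrium below $\alpha_c$, so they do not decide the frozen-glass conjecture of Ref.~\cite{Arai} for the metastable branch above $\alpha_c$.
It would also be valuable to prove a gain in generalisation beyond small pattern ratios.

\appendix

\section{DERIVATION OF THE QUENCHED BOUND}\label{app:A}

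We prove Lemma \ref{lem:quenched} by changing one pattern at a time.
In this appendix, the constants in $O(\cdot)$ may depend on $\alpha$, $\beta$ and $L$, but not on $\delta$.

Put $W_\mu(\sigma)=e^{-\beta u_\mu(\sigma)}$ and $W_\mu(\tau)=e^{-\beta\bar u_\mu(\tau)}$, and define
\begin{align}
Z^{(k)}=\sum_{\text{chains }\tau}\ \sum_{\sigma\in\tau}\ \prod_{\mu\le k}W_\mu(\tau)\prod_{\mu>k}W_\mu(\sigma).
\end{align}
Then $Z^{(0)}=\mathcal NZ_\beta$ and $Z^{(p)}=LZ_\beta^{\rm ch}$.
Let $\langle\cdot\rangle'$ be the average over $(\sigma,\tau)$ with the $k$th factor omitted.
Dropping the index $k$ from that factor, we have
\begin{align}
\ln\frac{Z^{(k)}}{Z^{(k-1)}}=\ln\frac{\langle W(\tau)\rangle'}{M}\le\Big\langle\frac{W(\tau)-W(\sigma)}{M}\Big\rangle',\qquad M=\langle W(\sigma)\rangle'\in[e^{-\beta},1].\label{eq:incr}
\end{align}

We first show that these averages are spread out.
The difference $W(\tau)-W(\sigma)$ vanishes outside the event $\mathcal B$ that the members of $\tau$ disagree on the pattern.
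This event has probability $O(\sqrt\delta)+o(1)$.
Hence $\E\ln Z^{(k)}\ge\ln\mathcal N+N(s-O(\sqrt\delta)-o(1))$ for every $k$.
For small $\delta$, concentration shows that whp $Z^{(k)}\ge\mathcal Ne^{2sN/3}$ for all $k$.
Fix $\eta\in(0,1/2)$ with $\ent(\eta)\le s/2$.
Under every $\langle\cdot\rangle'$, the probability that $\sigma$ lies in any given ball of radius $\eta$ is then at most $e^{-sN/6}$.
Call $\sigma'$ \emph{far} from $\sigma$ if $\eta\le d(\sigma,\sigma')\le1-\eta$.
Up to an error $o(1)$, we may assume in Eq.~\eqref{eq:incr} that $w$, and every student $\sigma'$ averaged over in $M$, is far from $\sigma$.

By Gaussian replacement, we may also take the $k$th input $x$ to be Gaussian.
Fix $(\sigma,\tau)$, and let $I$ be the set of at most $Lr$ coordinates on which $\tau$ is not constant.
Write $x=x^\parallel+x^0$, where $x^\parallel$ is the projection onto $\mathrm{span}(\sigma)+\mathbb R^I$.
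The outputs of the members of $\tau$ depend only on $x^\parallel$.
Put
\[
\zeta=\frac1{\sqrt N}\sum_{i\notin I}x_i\sigma_i,\qquad X(\sigma')=\frac1{\sqrt N}\sum_{i\in I}x_i\sigma_i',\qquad X^*=\max_{\sigma'\in\tau}|X(\sigma')|.
\]
On $\mathcal B$ we have $|\zeta|\le X^*$.
For every $\sigma'$ we have $|x^\parallel\cdot\sigma'|/\sqrt N\le|\zeta|+|X(\sigma')|$.
The variable $\zeta$ has bounded density and is independent of the variables $X(\sigma')$, whose variances are $O(\delta)$.
Therefore
\[
\E\Big[\mathbf 1_{\mathcal B}\frac{|x^\parallel\cdot\sigma'|}{\sqrt N}\Big]\le C\,\E\big[X^*(X^*+|X(\sigma')|)\big]=O(\delta).
\]
If $\sigma'$ is far from $\sigma$ and $\delta$ is small, $x^0\cdot\sigma'/\sqrt N$ has variance at least $\eta$.
It is independent of $x^\parallel$, so
\[
\Prob\big(\mathcal B\cap\{\sgn(x\cdot\sigma')\ne\sgn(x^0\cdot\sigma')\}\big)=O(\delta).
\]

We may thus replace $x$ by $x^0$ in the label and in $M$.
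This changes the expectation of the right side of Eq.~\eqref{eq:incr} by $O(\delta)+o(1)$.
After the replacement, the label and $1/M\ge1$ are independent of $x^\parallel$.
By the symmetry $x^\parallel\to-x^\parallel$ and Eq.~\eqref{eq:K}, the conditional mean of $W(\tau)-W(\sigma)$ given $x^0$ is
\[
\tfrac12\E\big[e^{-\beta\bar u}+e^{-\beta(1-\bar u)}-1-e^{-\beta}\big]\le-\tfrac12K\sqrt\delta.
\]
Summing over $k$ gives
\[
\E\ln Z_\beta^{\rm ch}\le\E\ln Z_\beta+N\big(L\,\ent(\delta)-\tfrac12\alpha K\sqrt\delta+O(\delta)+o(1)\big).
\]
Since $\ent(\delta)/\sqrt\delta\to0$ as $\delta\to0$, the lemma follows by concentration.
\hfill$\square$

\section{DERIVATION OF THE LOWER BOUNDS}\label{app:B}

We use Gaussian inputs, which give the same $\phi$.
By concentration, it suffices to bound $\ln Z$ from below with probability bounded away from zero.
We first construct solutions with prescribed margins.
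The final step of the construction adapts Talagrand's estimates for the effect of one additional half-space \cite{Talagrand}.

\begin{lemma}\label{lem:margin}
Let $k_\mu\ge0$ and $r_\mu$ be deterministic, and let $\ell_\mu=k_\mu+|r_\mu|$ satisfy $\sum_\mu\ell_\mu^2\le cs^3N$.
Use the labels $y_\mu=\sgn(w\cdot x_\mu/\sqrt N+r_\mu)$.
For large $N$, with probability at least $c$, some student has $h_\mu(\sigma)\ge k_\mu+cs$ for all $\mu$.
\end{lemma}

\begin{proof}
First consider a standard dataset, with $r_\mu=0$, and write $m(\sigma)=w\cdot\sigma/N$.
A uniform solution has mean overlap $\E|\bar w|^2/N$, which is at least $c$ by Eq.~\eqref{eq:J} and the Cauchy-Schwarz inequality.
So, with probability at least $c$, a fraction $c$ of the solutions have $m(\sigma)\ge m_0$, for a constant $m_0>0$.
Choose $\eta\in(0,\delta_0)$ with $\ent(\eta)\le s/4$.
By Eq.~\eqref{eq:teacher}, whp no solution lies at a distance in $[\eta,\delta_0]$ from $w$.
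Since $w$ is uniform on the solutions, whp all but a vanishing fraction of them have this property.
Greedy selection now gives, with probability at least $c$, a set $\mathcal S$ of solutions such that
\begin{align}
|\mathcal S|\ge e^{sN/2},\qquad m(\sigma)\ge m_0,\qquad d(\sigma,\sigma')>\delta_0\quad(\sigma\ne\sigma'\in\mathcal S).\label{eq:code}
\end{align}

We next couple the dataset of the lemma to a standard one.
Write $x_\mu^\perp$ for the part of $x_\mu$ orthogonal to $w$.
The variable $t_\mu=|w\cdot x_\mu|/\sqrt N$ has a decreasing density $f\le1$.
Let $\theta=c's$, with a small constant $c'$.
Call $\mu$ \emph{exceptional} if $\ell_\mu>m_0\theta/2$ or $t_\mu<\theta$.
Define new signed inputs as follows.
\begin{itemize}
\item If $\mu$ is not exceptional, use $y_\mu x_\mu-\theta w/\sqrt N$.
\item If $\ell_\mu>m_0\theta/2$, use an independent standard signed input.
\item Otherwise, use an independent vector with a standard Gaussian orthogonal part, whose component along $w/\sqrt N$ has density proportional to $f(t)-f(t+\theta)$ on $t>0$.
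\end{itemize}
The new signed inputs have the standard law, so Eq.~\eqref{eq:code} applies to them.
On every non-exceptional original pattern, each $\sigma\in\mathcal S$ has margin at least $m_0\theta\ge k_\mu+m_0\theta/2$.
If the constant in the assumption on $\sum\ell_\mu^2$ is small, whp there are at most $C\theta N$ exceptional patterns.

Condition on $w$, the new dataset and the exceptional indices.
The exceptional vectors $y_\mu x_\mu^\perp$ remain independent standard Gaussians on the complement of $w$.
For $\sigma\in\mathcal S$ we have $h_\mu(\sigma)\ge y_\mu x_\mu^\perp\cdot\sigma/\sqrt N-|r_\mu|$.
We therefore impose the conditions $y_\mu x_\mu^\perp\cdot\sigma/\sqrt N\ge1+\ell_\mu$ one at a time.

Suppose that at least $e^{sN/4}$ students remain, and let $\varrho$ be the fraction that survives the next condition.
Adding $m(\sigma)z$ to the left side of this condition, with $z$ an independent standard normal, produces variables to which Eq.~\eqref{eq:max} applies with $\delta=\delta_0$.
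With probability $1/2$, all these additions are negative.
Moreover, if $\varrho\le1/2L$, a random set of $L$ remaining students has no survivor with probability at least $1/2$.
Hence
\[
\Prob(\varrho\le1/2L)\le4Ce^{(1+\ell_\mu)^2/2}L^{-\delta_0/2}\qquad(2\le L\le e^{sN/4}).
\]
It follows that $\E\min\{-\ln\varrho,sN/4\}\le C(1+\ell_\mu^2)$.
We stop if the sum of these truncated losses reaches $sN/4$.
The expected sum is at most $C\theta N\le sN/8$.
With conditional probability at least $1/2$, we never stop, and some student survives all the conditions.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}(a)]
Lemma \ref{lem:margin} with $k_\mu=r_\mu=0$ gives a solution $\sigma^*$ whose margins $h_\mu^*$ are at least $\kappa=cs$.
Take the pure product state with $\langle\hat\sigma_i^x\rangle=v\le1/2$ and $\langle\hat\sigma_i^z\rangle=\sqrt{1-v^2}\,\sigma_i^*$.
Whp all inputs satisfy $\max_i|x_{i\mu}|\le\ln N$ and $|x_\mu|^2=N+o(N)$.
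By the Berry-Esseen theorem, this state misclassifies pattern $\mu$ with probability at most
\[
e^{-h_\mu^{*2}/4v^2}+o(1)\le e^{-\kappa^2/8v^2}\varphi(h_\mu^*)+o(1),\qquad\varphi(h)=e^{-h^2/8v^2}.
\]
Apply Eq.~\eqref{eq:nish} to the sum of $\exp\sum_\mu\varphi(h_\mu(\sigma))$ over all solutions.
For a standard normal $z$, the mean of $e^{\varphi(z)}$ is at most $1+4v$.
Thus whp every solution satisfies $\sum_\mu\varphi(h_\mu)\le(s+4\alpha v+o(1))N$.
The variational principle gives
\[
\phi\ge gv-\beta(s+4\alpha v)e^{-\kappa^2/8v^2}.
\]
With $v=\kappa/(4\sqrt{\ln(1/\Gamma)})$, the right side is at least $g(v-Cs\Gamma)$.
This proves (a) for small $\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}(b)]
To obtain a bound uniform in $\beta$, we use paths that make no errors.
Let $g$ be large, and split off a block $I$ of $n=\lceil(1+\alpha)N/g\rceil$ spins.
Put $N'=N-n$.
The closed paths on $I$ have total weight at least $e^{gn}$, and their mean number of flips is $gn\tanh g$.
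Those with at most $2gn$ flips carry at least half of this weight.

For such a path, let $X_\mu(\omega)=\sup_t|x_{\mu,I}\cdot\omega(t)|/\sqrt{N'}$.
Divide the path into at most $2g+1$ pieces, each with at most $n$ flips.
On each piece, the Sudakov-Fernique comparison with a Gaussian random walk bounds the mean supremum by $C\sqrt{n/N'}$.
Gaussian concentration then gives $\E X_\mu(\omega)^2\le C(\ln g)/g$.

Process the patterns in order.
At step $\mu$, let $k_\mu$ be twice the weighted mean of $X_\mu$ over the remaining paths, and discard those with $X_\mu>k_\mu$.
Each step keeps at least half of the weight, so the final weight is at least $2^{-p-1}e^{gn}$.
The paths remaining before step $\mu$ are independent of $x_\mu$.
Thus, with $r_\mu=x_{\mu,I}\cdot w_I/\sqrt{N'}$,
\[
\E(k_\mu+|r_\mu|)^2\le C(\ln g)/g.
\]

Choose $g=G(\alpha)$ so large that $\lim p/N'\le(\alpha+\alpha_c)/2$, and that the assumption of Lemma \ref{lem:margin} for the other $N'$ spins holds with probability at least $1/2$.
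Conditionally on the inputs and the teacher in $I$, that lemma gives, with probability at least $c$, a fixed configuration of the other spins whose margins exceed $k_\mu$.
Combined with any remaining path, it makes no error at any time.
By Eq.~\eqref{eq:path}, $\ln Z\ge gn-(p+1)\ln2$ for every $\beta$.
Hence $\phi(G)\ge1+\alpha-\alpha\ln2>\ln2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Gyorgyi} G. Gy\"orgyi, Phys. Rev. A \textbf{41}, 7097 (1990).
\bibitem{Seung} H. S. Seung, H. Sompolinsky, and N. Tishby, Phys. Rev. A \textbf{45}, 6056 (1992).
\bibitem{Barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA \textbf{116}, 5451 (2019), arXiv:1708.03395.
\bibitem{KM} W. Krauth and M. M\'ezard, J. Phys. France \textbf{50}, 3057 (1989).
\bibitem{HK} H. Huang and Y. Kabashima, Phys. Rev. E \textbf{90}, 052813 (2014).
\bibitem{PX} W. Perkins and C. Xu, Frozen 1-RSB structure of the symmetric Ising perceptron, in \emph{Proceedings of STOC} (2021).
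\bibitem{ALS} E. Abbe, S. Li, and A. Sly, Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron, in \emph{Proceedings of FOCS} (2021).
\bibitem{GongLi} S. Gong and S. Li, Strong freezing in binary perceptron models, arXiv:2610.06275.
\bibitem{OpenAI} OpenAI, The free energy of the Ising random perceptron, preprint, github.com/openai/math (2026).
\bibitem{Baldassi15} C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, and R. Zecchina, Phys. Rev. Lett. \textbf{115}, 128101 (2015).
\bibitem{Baldassi21} C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini, and R. Zecchina, Phys. Rev. Lett. \textbf{127}, 278301 (2021).
\bibitem{BZ} C. Baldassi and R. Zecchina, Proc. Natl. Acad. Sci. USA \textbf{115}, 1457 (2018), arXiv:1706.08470.
\bibitem{Arai} S. Arai, M. Ohzeki, and K. Tanaka, Teacher-student learning for a binary perceptron with quantum fluctuations, arXiv:2102.08609.
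\bibitem{Goldschmidt} Y. Y. Goldschmidt, Phys. Rev. B \textbf{41}, 4858 (1990).
\bibitem{MW} C. Manai and S. Warzel, J. Stat. Phys. \textbf{180}, 654 (2020).
\bibitem{LMRW} H. Leschke, C. Manai, R. Ruder, and S. Warzel, Phys. Rev. Lett. \textbf{127}, 207204 (2021).
\bibitem{FSZ} L. Foini, G. Semerjian, and F. Zamponi, A solvable model of quantum random optimization problems, arXiv:1006.1736.
\bibitem{BSZ} V. Bapst, G. Semerjian, and F. Zamponi, The effect of quantum fluctuations on the coloring of random graphs, arXiv:1302.6861.
\bibitem{FT} J. Friedman and J.-P. Tillich, SIAM J. Discrete Math. \textbf{19}, 700 (2005).
\bibitem{MU} H. Maassen and J. B. M. Uffink, Phys. Rev. Lett. \textbf{60}, 1103 (1988).
\bibitem{Talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol. II (Springer, 2011).
\end{thebibliography}
\end{document}
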